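# Depth Breaks Naturally-Occurring Model Change: A $\sqrt d$ Law for Robust Counterfactual Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation should remain valid when the model is retrained. Hamman et al. (2023) guarantee this for counterfactuals of high *Stability*, assuming that retrained models are centered on the current one. We ask when training can deliver such a guarantee, and show that the answer depends on depth and weight norm. With one hidden layer, it can be obtained without increasing the norm. With two or more, the worst-case price is a factor of $\sqrt d$ in norm, up to logarithms, where $d$ is the number of features.

The lower bound holds at every width and for every learning algorithm. It uses data that a network of norm $O(\log^2 d)$ classifies perfectly. Below norm $d^{1/4-\Omega(1)}$, a counterfactual can be as Stable as a genuinely accepted applicant and still be rejected after retraining with probability tending to one. For symmetric optimizers, a new seed on a fixed training set suffices. The proofs rest on a structural theorem: among redundant feature groups that require depth to decode, a network of norm $B$ can use only about $B^2$.

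## 1. Introduction

A person who is denied a loan may be told which changes would lead to approval (Wachter et al., 2017). Acting on this advice takes time, during which the lender may retrain its model. The lender would therefore like to tell, from today's network, whether its advice will survive.

Hamman et al. (2023) proposed a test for this purpose. Their Stability measure rewards points whose Gaussian neighborhood has high and nearly constant output. They prove that Stable points remain valid under *naturally-occurring* model change, whose main assumption is that the new model $M$ satisfies $\mathbb E M(x)=m(x)$ for the current model $m$. Their impossibility result concerns only *targeted* change, designed to defeat a given counterfactual.

In practice, $m$ is itself a random outcome of training, and the counterfactual is selected using $m$. One may hope that enough width, enough data or a better optimizer makes this harmless. We ask: *When can training make Stable counterfactuals survive ordinary retraining?*

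Our contributions are as follows.

- **A width-independent limit on what deep networks use.** Suppose the features form $K$ groups, or views, each of which reveals the label to a deep network but not to a single neuron. A network of norm $B$ effectively uses about $B^2$ views (Theorem 1). Every strong separation between shallow and deep norms supplies such views (Lemma 2).

- **Impossibility without targeting.** Independent runs use different views. They agree on almost all data, yet reject each other's Stable counterfactuals (Theorem 2). This applies to ReLU networks trained with weight decay when only the seed changes (Corollary 1).

- **A sharp law.** At norm $d^\gamma$ with $\gamma<1/2$, every accurate learning algorithm has a distribution on which selected counterfactuals lose at least $1/2-\gamma-o(1)$ in expected output (Theorem 3). Conversely, a factor $\tilde O(\sqrt d)$ in norm restores the guarantee on every distribution. With one hidden layer, no such factor is needed (Theorem 4).

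### 1.1 Related Works

Existing guarantees assume bounded parameter changes (Upadhyay et al., 2021), an ellipsoidal set of competing models (Turbal et al., 2026), or a distributional condition on the change (Hamman et al., 2023; Xu and Wu, 2024). Others validate against retrained models (Stępka et al., 2024) or treat randomized ensembles (Forel et al., 2022). Kostrzewa and Zięba (2026) stress that a certificate for one type of change need not cover retraining. To our knowledge, no earlier result gives a lower bound for retraining that holds for all algorithms and widths.

Eaton et al. (2026) bound the disagreement of independently trained networks *on the data distribution*. Our networks agree in that sense too. They disagree at points selected using one of them, a form of underspecification (D'Amour et al., 2022).

The closest mechanism is that of Allen-Zhu and Li (2023), from whom we take the idea of redundant views. They analyze gradient descent on particular two-layer networks of limited width, and show that the seed decides which views are learned. Here the choice is forced by depth and norm, regardless of width or dynamics.

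Neyshabur et al. (2015) give conditions for norm-bounded network classes to be convex. Ongie and Parhi (2026) study the quasi-Banach spaces that arise at greater depth. Theorem 1 quantifies the failure of convexity, with the optimal dependence on the number of networks averaged.

We build on depth separations (Hajnal et al., 1993; Parkinson et al., 2024), moment comparison for Gaussian mixtures (Wu and Yang, 2020), and the fixed-point method of replicability theory (Chase et al., 2023). The averaging argument in Theorem 4 is standard. The new result is that its cost is unavoidable.

## 2. Preliminaries

Features lie in $[0,1]^d$, and a model $m$ accepts $x$ if $m(x)\ge 1/2$. Its error is $\mathrm{err}(m)=\mathbb E|m(X)-Y|$, where $Y\in\{0,1\}$. Unmarked vector norms are Euclidean.

**Definition 1 (Network and Norm).** A network is a model
$$m(x)=\Psi\big(V\rho(Wx+\beta)\big),$$
where $\rho$ is a coordinatewise 1-Lipschitz activation and $\Psi$ is any Lipschitz function with values in $[0,1]$. Its norm is $\mathrm{Lip}(\Psi)\|V\|_F\|W\|_F$.

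The widths are arbitrary, and $\Psi$ contains all later layers. A network of norm $B$ is $B$-Lipschitz. For a ReLU network with $L\ge3$ weight matrices, parameters $\theta$ and a sigmoid output, the norm is at most $(\|\theta\|^2/L)^{L/2}$. Weight decay therefore controls it.

**Definition 2 (Relaxed Stability; Hamman et al., 2023).** For independent $v_1,\dots,v_k\sim\mathcal N(0,\sigma^2I_d)$,
$$\hat R_{k,\sigma^2}(x,m)=\frac1k\sum_{i=1}^k\big(m(x+v_i)-|m(x)-m(x+v_i)|\big).$$

**Definition 3 (Retraining Gap).** For independent outputs $m,M$ of a training procedure, let
$$\Delta=\mathbb E\sup_{x\in[0,1]^d:\ m(x)\ge1/2}\mathbb E\big[(m(x)-M(x))_+\mid m\big],$$
where an empty supremum is zero. The randomness may come from the seed, the sample, or both.

The guarantee we seek is that every counterfactual $x'$ selected using $m$ satisfies
$$\Pr\big(m(x')\ge\tfrac12\ \text{ and }\ M(x')<\hat R_{k,\sigma^2}(x',m)-\eta\big)\le\delta. \tag{1}$$

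**Lemma 1 (Gap and Guarantee).** Inequality (1) always holds with $\delta=\Delta/\eta$. If it holds for every selection rule and every $\sigma>0$, then $\Delta\le\eta+\delta$.

*Proof.* The first claim follows from $\hat R_{k,\sigma^2}(x,m)\le m(x)$ and Markov's inequality. For the second, let $x'$ attain the supremum in Definition 3. Then $\Delta\le\eta+\delta+\mathbb E|m(x')-\hat R_{k,\sigma^2}(x',m)|$. The last term vanishes as $\sigma\to0$, by bounded convergence. ∎

**Goal.** We determine the norm that an accurate procedure needs in order to make $\Delta$ small.

## 3. Main Theoretical Contributions

### 3.1 Data With Redundant Views

Write $d=Kp$ and $x=(x_1,\dots,x_K)$, with views $x_b\in[0,1]^p$.

**Definition 4 (Blind Views).** Distributions $\mu^0,\mu^1$ on $[0,1]^p$ are $\varepsilon$-blind if $\nu=\mu^1-\mu^0$ satisfies
$$\Big|\int(\langle w,u\rangle+c)_+\,d\nu(u)\Big|\le\varepsilon\sqrt p\,\|w\|\qquad\text{for all }w,c.$$

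**Lemma 2 (Depth Separation Gives Blind Views).**

(a) Let $U_0,U_1\subset[0,1]^p$ be finite and nonempty. Suppose no function $g(u)=a_0+\sum_ja_j(\langle w_j,u\rangle+c_j)_+$ with $\sum_j|a_j|\|w_j\|\le A$ has $g\le0$ on $U_0$ and $g\ge1$ on $U_1$. Then some pair of distributions on $U_0$ and $U_1$ is $1/(A\sqrt p)$-blind.

(b) For even $p\ge4$, let $\mathrm{IP}(u)=\sum_{i\le p/2}u_iu_{i+p/2}\bmod 2$. The uniform distributions on $\{u\in\{0,1\}^p:\mathrm{IP}(u)=y\}$, for $y=0,1$, are $8\cdot2^{-p/4}$-blind. A ReLU network with two hidden layers and norm at most $p^2$ computes $\mathrm{IP}$.

The proof is in Appendix B.

**Definition 5 (Redundant Data).** For $t\in[0,1]^K$, the distribution $P_t$ first draws a uniform label $Y$. Then, independently for each $b$, view $b$ is missing (set to $0$) with probability $t_b$ and is otherwise drawn from $\mu^Y$. View $b$ is *live* if $t_b<1$. The family $\mathcal P$ consists of all $P_t$ with some $t_b=0$.

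The *inner-product family* uses Lemma 2(b) with $p=4\lceil6\log_2K+3\rceil$. Then $\varepsilon\le K^{-6}$ and $p=\Theta(\log d)$. Every member of $\mathcal P$ is classified perfectly by a network of norm $O(\log^2d)$. Asymptotic statements refer to $K\to\infty$.

Let $X^-$ and $X^+$ be applicants from classes $0$ and $1$ of $P_t$, independent of each other and of all networks. For $S\subseteq[K]$, the hybrid $X^S$ takes its views in $S$ from $X^+$ and the rest from $X^-$.

### 3.2 A Deep Network Uses Few Views

Split the first layer as $W=[W_1\cdots W_K]$. Fix $J\in[K]$, and let $T(m)$ contain the $J$ views with the largest $\|W_b\|_F$. Ties are broken uniformly at random, and we regard $T(m)$ as part of the output of training.

**Theorem 1 (Few Views).** Suppose the views are $\varepsilon$-blind and $m$ is a fixed network of norm at most $B$. If $S\cap T(m)=S'\cap T(m)$, then
$$\big|\mathbb E\,m(X^S)-\mathbb E\,m(X^{S'})\big|\le\zeta:=8B\sqrt{p/J}+21\,\varepsilon K^5.$$

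Thus, once $J\gg pB^2$ and $\varepsilon\ll K^{-5}$, the network ignores the evidence in the other $K-J$ views, even if all of them contradict $T(m)$.

*Proof Sketch.* A small $\|V\|_F$ lets us add Gaussian noise to every first-layer neuron without changing the output much. The first layer then acts as a noisy channel whose total power is shared among the views. A view with little power affects this channel only through low-order moments of its neurons. Blindness makes these moments almost independent of the label. Appendix C gives the full proof.

**Remark 1 (Tightness).** In the inner-product family with $t=0$, let $e$ be the average of the $K$ single-view networks, so that $e(X^S)=|S|/K$. Placing the networks side by side represents $e$ with norm at most $p^2\sqrt K$. Any network within $1/8$ of $e$ on $\{0,1\}^d$ has norm $\Omega(\sqrt{K/p})$: apply Theorem 1 with $J=\lfloor K/2\rfloor$, $S=T(m)$ and $S'=[K]$.

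### 3.3 Impossibility Under Ordinary Retraining

Call a random network $M$ *spread* if $\Pr(b\in T(M))\le2J/K$ for every live view $b$. Call it *shift-invariant* if its law is unchanged by cyclic shifts of the blocks $W_b$. For example, SGD and Adam with i.i.d. first-layer initialization are shift-invariant on any training set closed under cyclic shifts of the views.

An algorithm could try to avoid spreading by always preferring the same views. It cannot do so on all of $\mathcal P$.

**Lemma 3 (Training Is Spread).**

(a) A shift-invariant network is spread.

(b) For every learning algorithm, deterministic or randomized, and every sample size, there is a $P_t\in\mathcal P$ on which its output is spread.

*Proof.* In (a), each view belongs to $T(M)$ with probability $J/K$.

For (b), let $u_b(t)=\Pr(b\in T(M))$ when the algorithm receives an i.i.d. sample from $P_t$. Each $u_b$ is a polynomial in $t$, and $\sum_bu_b=J$. By Brouwer's theorem, the map
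$$t\mapsto\Big(\min\big\{1,\,(t_b+u_b(t)-2J/K)_+\big\}\Big)_{b\le K}$$
has a fixed point in $[0,1]^K$. At that point, $u_b>2J/K$ forces $t_b=1$, so $M$ is spread. Some view has $u_b\le J/K$, which forces $t_b=0$. Hence $P_t\in\mathcal P$. ∎

**Theorem 2 (Stable Counterfactuals Fail).** Suppose the views are $\varepsilon$-blind. Let $m$ and $M$ be independent random networks with norm at most $B$ and expected error at most $\alpha$ on $P_t$, and let $M$ be spread. The counterfactual $X'=X^{T(m)}$ has cost $\|X'-X^-\|_1\le pJ$. For every $k$ and $\sigma$,
$$\mathbb E\,m(X')\ge1-2\alpha-\zeta,\qquad \mathbb E\hat R_{k,\sigma^2}(X',m)\ge\mathbb E\hat R_{k,\sigma^2}(X^+,m)-5\zeta, \tag{2}$$
$$\mathbb E\,M(X')\le2\alpha+\zeta+2J^2/K. \tag{3}$$
If $M$ is shift-invariant, then every $X''$ with $(X^-,X'')$ independent of $M$ satisfies
$$\mathbb E\,M(X'')\le2\alpha+\frac{B}{\sqrt K}\,\mathbb E\|X''-X^-\|_1. \tag{4}$$

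The proof is in Appendix D. The two networks may differ in architecture, hyperparameters and training data.

**Interpretation.** Both networks are Lipschitz, and their mean absolute disagreement on the data is at most $2\alpha$. The condition of Hamman et al. that fails is centering: $\mathbb EM(x)$ is far from $m(x)$ at the point that $m$ selects. The retrained model rejects this point without knowing anything about it.

**Corollary 1 (Weight Decay and a New Seed).** For the inner-product distribution $P_0$, there is a fixed shift-closed training set of at most $d^3$ points with the following property.

Train a ReLU network with two hidden layers of any widths and a sigmoid output, using a shift-invariant optimizer. Call a run *successful* if its training error is at most $\alpha_d$, for a given sequence $\alpha_d\to0$, and $\|\theta\|^2\le d^{1/10}$. Let $m,M$ be independent runs conditioned on success. Fix $\tau\in[1/2,1)$, and take any $k$ and any $\sigma\le d^{-1/6}$.

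Then both networks have test error $o(1)$. With probability $1-o(1)$, the $\ell_1$-closest point $x$ to $X^-$ with $\hat R_{k,\sigma^2}(x,m)\ge\tau$ exists and is rejected by $M$.

Weight decay enforces the norm condition. On cross-entropy plus $d^{-1/10}\|\theta\|^2$, gradient flow eventually satisfies it from every initialization. For widths at least $p$, every global minimizer is successful with $\alpha_d=d^{-1/20}$ once $d$ is large. Appendix F proves these facts and the corollary.

**Remark 2 (The Counterfactual Can Look Realistic).** Replace $\mu^y$ by $(1-\omega)\mu^y+\omega\mu^{1-y}$, with $\omega=1/\log d$. This preserves blindness and gives the single-view network error $\omega$. Suppose $t=0$ and the law of $m$ is invariant under all permutations of the views. For independent uniform $J$-sets $T,T'$,
$$1+\chi^2\big(\mathrm{law}(X')\,\|\,\mathrm{law}(X^-)\big)\le\mathbb E\,\omega^{-|T\cap T'|}\le e^{J^2/(\omega K)}.$$
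The first step uses $d\mu^1/d\mu^0\le1/\omega$. The second expands the power and uses $\Pr(A\subseteq T')\le(J/K)^{|A|}$. When $J^2=o(\omega K)$, no outlier test independent of $m$ can distinguish $X'$ from a real applicant of class $0$.

### 3.4 The $\sqrt d$ Law

**Theorem 3 (Price of a Guarantee).** Consider the inner-product family. Let a learning algorithm, with any sample size, return networks of norm at most $B$ and expected error $o(1)$ uniformly over $\mathcal P$. Then, on some member of $\mathcal P$, independent retraining satisfies:

| Norm bound | Retraining gap |
|---|---|
| $B\le d^\gamma$, fixed $0\le\gamma<1/4$ | $\Delta=1-o(1)$ |
| $B\le d^\gamma$, fixed $0\le\gamma<1/2$ | $\Delta\ge1/2-\gamma-o(1)$ |
| $B\le c\sqrt d/\log^2d$ | $\Delta\ge c/\log d$ for large $d$ |

Here $c>0$ is an absolute constant. The same bounds hold on $P_0$ for every shift-invariant procedure with expected error $o(1)$ on $P_0$, including one whose only randomness is its seed.

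Conversely, a polynomial-time algorithm achieves expected error $o(1)$ and $\Delta=O(1/\log^2d)$ on all of $\mathcal P$. It uses ReLU networks with two hidden layers and norm $O(\sqrt d\log^5d)$.

*Proof Sketch.* Above norm $d^{1/4}$, two runs may share views, so one retraining no longer suffices. We pass a counterfactual through several independent networks, each of which discards the views it does not use. Discarding barely changes the current network's output. After enough rounds no positive view remains, so the output must have dropped during the handovers. Appendix E gives the full proof.

## 4. Training Networks With Robust Counterfactuals

The converse in Theorem 3 comes from a construction that works on every distribution.

**Theorem 4 (Probabilistic Guarantee).** Suppose a procedure returns networks of norm at most $B$ with $\rho=\mathrm{ReLU}$. For $\eta,\delta\in(0,1)$, let
$$q=\Big\lceil8\eta^{-2}\big(d\log(2+4B\sqrt d/\eta)+\log(2/\delta)\big)\Big\rceil.$$

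(a) The average of $q$ independent runs is a network of norm at most $B\sqrt q$ with the same expected error. With probability at least $1-\delta$, two independent such averages satisfy
$$M(x)\ge m(x)-\eta\ge\hat R_{k,\sigma^2}(x,m)-\eta\qquad\text{for all }x\in[0,1]^d,\ k,\ \sigma.$$

(b) Suppose instead that each run is the sigmoid of $f(x)=\langle a,\rho(Wx+\beta)\rangle+a_0$, where $\|a\|\|W\|_F\le B$ and $|f|\le H$ on $[0,1]^d$. Averaging the logits of $\lceil4H^2q\rceil$ runs gives the same guarantee. The result has one hidden layer, still satisfies $\|a\|\|W\|_F\le B$, and has no larger expected cross-entropy.

*Proof.* (a) By homogeneity, rescale each run so that $\|W\|_F,\|V\|_F\le1$ and $\mathrm{Lip}(\Psi)\le B$. Stack the first layers and arrange the second layers block-diagonally. Both matrices have Frobenius norm at most $\sqrt q$, and the averaged output map is $B/\sqrt q$-Lipschitz. The expected error is unchanged because $\mathrm{err}$ is affine.

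The cube has an $\eta/(4B)$-net of at most $(2+4B\sqrt d/\eta)^d$ points. At each point, Hoeffding's inequality gives $\Pr(|m-M|>\eta/2)\le2e^{-q\eta^2/8}$. Take a union bound and use that $m-M$ is $2B$-Lipschitz.

(b) With $q'$ rescaled runs, the stacked first layer has norm at most $\sqrt{q'}$ and the output vector has norm at most $B/\sqrt{q'}$. Cross-entropy is convex in the logit. Apply the same net argument to the logits, whose differences lie in $[-2H,2H]$. ∎

On this event, every point with Stability at least $1/2+\eta$ remains valid, however it was found.

## 5. Discussion

With one hidden layer, width can average away the arbitrary choices made in training at no cost in norm. With two, a network of small norm may be forced to choose among equally good features, and its counterfactuals inherit that choice. Accuracy, agreement on the data, Lipschitz continuity and high Stability can all hold while those counterfactuals fail.

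**Limitations.** The lower bounds are worst-case and asymptotic, and we do not measure the effect on benchmark data. They concern networks of controlled norm, so they need not apply to wide networks that remain near a large random initialization. Corollary 1 covers runs that fit the training set, but we do not prove that gradient descent fits it efficiently. The exact gap between norms $d^{1/4}$ and $d^{1/2}$ remains open.

## Appendix A. Relevant Inequalities

**Lemma 4 (Fourier Expansion).** Every 1-Lipschitz $g:[-1,1]\to\mathbb R$ with $g(0)=0$ has an expansion $g(z)=\sum_{n\in\mathbb Z}\hat g_ne^{\mathrm i\pi nz/2}$ with
$$\sum_n|\hat g_n|\le2,\qquad\sum_{|n|>D}|\hat g_n|\le D^{-1/2}\quad\text{for integers }D\ge1.$$

*Proof.* Setting $g(2-z)=g(z)$ extends $g$ to a 1-Lipschitz function of period 4. Then $|\hat g_0|\le1/2$, and Parseval's identity for $g'$ gives $\sum_n(\pi n/2)^2|\hat g_n|^2\le1$. By Cauchy–Schwarz, the sum over $n\ne0$ is at most $2/\sqrt3$, and the tail is at most $(2/\pi)\sqrt{2/D}$. ∎

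**Lemma 5 (Low Frequencies).** For $\varepsilon$-blind views and $\omega=\sqrt p\|\xi\|$,
$$\Big|\int e^{\mathrm i\langle\xi,u\rangle}d\nu(u)\Big|\le\varepsilon(\omega+2\omega^2).$$

*Proof.* Since $\nu$ has mass zero, we may assume $\xi\neq0$. Put $z=\langle\xi,u\rangle/\omega\in[-1,1]$. Taylor's formula gives
$$e^{\mathrm i\omega z}=e^{-\mathrm i\omega}+\mathrm i\omega e^{-\mathrm i\omega}(z+1)_+-\omega^2\int_{-1}^1e^{\mathrm i\omega c}(z-c)_+\,dc.$$
The constant integrates to zero against $\nu$. Each $(z-c)_+$ integrates to at most $\varepsilon$ in absolute value. ∎

## Appendix B. Proof of Lemma 2

(a) The admissible functions $g$ form a convex set, and the pairs of distributions form a compact convex set. By the minimax theorem,
$$\min_{\mu^0,\mu^1}\sup_g\int g\,d\nu=\sup_g\Big(\min_{U_1}g-\max_{U_0}g\Big)\le1.$$
The inequality holds because otherwise adjusting $a_0$ would contradict the hypothesis. Now take $g=\pm A(\langle w,u\rangle+c)_+/\|w\|$.

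(b) Let $\chi=(-1)^{\mathrm{IP}}$. Indexed by the two halves of $u$, it is a Hadamard matrix of order $2^{p/2}$, with operator norm $2^{p/4}$. Since $e^{\mathrm i\langle\xi,u\rangle}$ factors over the halves, $|\mathbb E\chi(u)e^{\mathrm i\langle\xi,u\rangle}|\le2^{-p/4}$ for uniform $u$ and every $\xi$.

Put $\bar\chi=\mathbb E\chi=2^{-p/2}$. The density of $\nu$ with respect to the uniform law is $-2(\chi-\bar\chi)/(1-\bar\chi^2)$. Hence $|\int e^{\mathrm i\langle\xi,u\rangle}d\nu|\le4\cdot2^{-p/4}$.

For $w\ne0$ and $r=\sqrt p\|w\|$, write $(\langle w,u\rangle+c)_+=c_++r\,g(\langle w,u\rangle/r)$, with $g$ as in Lemma 4. Expanding $g$ gives the claimed blindness.

For the network, set
$$z=\sum_{i\le p/2}(u_i+u_{i+p/2}-1)_+,\qquad f(u)=z_++2\sum_{l=1}^{p/2-1}(-1)^l(z-l)_+.$$
Then $f=\mathrm{IP}$ on $\{0,1\}^p$. Also $f\in[0,1]$ on $[0,1]^p$, so clipping the output to $[0,1]$ has no effect there. The three weight matrices have Frobenius norms at most $\sqrt p$, $p/2$ and $\sqrt{2p}$, whose product is at most $p^2$. ∎

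## Appendix C. Proof of Theorem 1

A network of norm zero is constant, so assume the norm is positive. Put
$$h(x)=\rho(Wx+\beta),\qquad\kappa=\mathrm{Lip}(\Psi)\|V\|_F,\qquad s=\|W\|_F\sqrt{8p/J}.$$

**Step 1: Add noise to the first layer.** For a standard Gaussian vector $G$, define $\Phi(h)=\mathbb E\Psi(V(h+sG))$. This function is $\kappa$-Lipschitz. Since $\mathbb E\|VG\|\le\|V\|_F$,
$$|\Phi(h(x))-m(x)|\le\kappa s\le B\sqrt{8p/J}\qquad\text{for all }x. \tag{5}$$

**Step 2: Isolate one view.** Fix $b\notin T(m)$, so that $\|W_b\|_F^2\le\|W\|_F^2/J$. Fix all other views, and regard $h$ as a function of $u=x_b$. Let $w_j$ be row $j$ of $W_b$ and put $r_j=\sqrt p\|w_j\|$. Then
$$\sum_j(r_j/s)^2\le1/8. \tag{6}$$

Neurons with $r_j=0$ are constant in $u$. For the others,
$$h_j(u)=h_j(0)+r_j\,g_j(\langle w_j,u\rangle/r_j),$$
where $g_j$ satisfies the hypothesis of Lemma 4. Let $\tilde g_j$ be its Fourier series truncated to $|n|\le K^2$, which is real-valued. Define
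$$a_j(u)=(r_j/s)\,\tilde g_j(\langle w_j,u\rangle/r_j),$$
with $a_j=0$ when $r_j=0$. The tail bound of Lemma 4 gives
$$\|h(u)-h(0)-s\,a(u)\|\le\sqrt p\,\|W_b\|_F/K. \tag{7}$$

**Step 3: Compare moments.** A product $a_{j_1}\cdots a_{j_l}$ is a linear combination of functions $e^{\mathrm i\langle\xi,u\rangle}$ with $\sqrt p\|\xi\|\le\pi lK^2/2$. The absolute values of its coefficients sum to at most $2^l\prod_i(r_{j_i}/s)$.

By Lemma 5, each exponential has $\nu$-integral at most $7\varepsilon l^2K^4$ in absolute value. Since $7l^2\le8\cdot2^l$ for integers $l\ge1$,
$$\Big|\int a_{j_1}\cdots a_{j_l}\,d\nu\Big|\le8\varepsilon K^4\,4^l\prod_{i=1}^l\frac{r_{j_i}}s. \tag{8}$$

**Step 4: Compare Gaussian mixtures.** A change of Gaussian measure gives
$$\Phi(h(0)+sa)=\mathbb E\Big[\Psi\big(V(h(0)+sG)\big)\,e^{\langle a,G\rangle-\|a\|^2/2}\Big].$$
Integrate against $\nu$ and apply Cauchy–Schwarz in $G$, using $|\Psi|\le1$:
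$$\begin{aligned}
\Big|\int\Phi(h(0)+s\,a(u))\,d\nu(u)\Big|^2
&\le\iint e^{\langle a(u),a(u')\rangle}\,d\nu(u)\,d\nu(u')\\
&=\sum_{l\ge1}\frac1{l!}\sum_{j_1,\dots,j_l}\Big(\int a_{j_1}\cdots a_{j_l}\,d\nu\Big)^2\\
&\le64\,\varepsilon^2K^8\sum_{l\ge1}\frac{2^l}{l!}\le(21\varepsilon K^4)^2.
\end{aligned}$$
The expansion is valid because $a$ is bounded, and its $l=0$ term vanishes because $\nu$ has mass zero. The last line uses (8) and (6).

Combining this with (7) and the Lipschitz property of $\Phi$,
$$\Big|\int\Phi(h(u))\,d\nu(u)\Big|\le21\varepsilon K^4+2\kappa\sqrt p\,\|W_b\|_F/K. \tag{9}$$

**Step 5: Switch the views one at a time.** Passing from $S$ to $S'$ switches at most $K$ views, all outside $T(m)$. The views of a hybrid are independent, and switching view $b$ changes its law by $\pm(1-t_b)\nu$. Each switch therefore changes $\mathbb E\Phi(h)$ by at most the right side of (9).

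Since $\sum_b\|W_b\|_F\le\sqrt K\|W\|_F$, the total change is at most $21\varepsilon K^5+2B\sqrt{p/K}$. Add (5) at both endpoints. The theorem follows from $J\le K$ and $2\sqrt8+2<8$. ∎

## Appendix D. Proof of Theorem 2

The cost bound holds because at most $pJ$ features change. The error assumption gives $\mathbb Em(X^+)\ge1-2\alpha$ and $\mathbb EM(X^-)\le2\alpha$.

**Proof of (2).** Condition on $m$ and apply Theorem 1 with $S=T(m)$ and $S'=[K]$. This gives the first inequality.

For a fixed offset $v$, the summand in Definition 2 is
$$F_v(x)=\min\{m(x),\,2m(x+v)-m(x)\}\in[-1,1].$$
The function $(1+F_v)/2$ is a network. Its first layer stacks two copies of $W$, with biases $\beta$ and $\beta+Wv$. Its second layer is $\mathrm{diag}(V,V)$, and its output map has Lipschitz constant at most $(\sqrt5/2)\mathrm{Lip}(\Psi)$.

This network has norm at most $\sqrt5B$ and ranks the views as $m$ does. By Theorem 1,
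$$|\mathbb EF_v(X')-\mathbb EF_v(X^+)|\le2\sqrt5\,\zeta\le5\zeta.$$
Averaging over $v$ gives the second inequality.

**Proof of (3).** Condition on both networks and apply Theorem 1 to $M$:
$$\mathbb EM(X')\le\mathbb EM(X^{T(m)\cap T(M)})+\zeta.$$
The hybrid on the right equals $X^-$ unless the intersection contains a live view. By independence and spreading, this has probability at most $J\cdot2J/K$.

**Proof of (4).** Let $\pi_b=\|W_b\|_F/\|W\|_F$ for the first layer of $M$, with $\pi_b=0$ if $W=0$. Then
$$|M(x)-M(x')|\le B\sum_b\pi_b\|x_b-x'_b\|.$$
Shift invariance gives $\mathbb E\pi_b\le(\mathbb E\pi_b^2)^{1/2}\le K^{-1/2}$. Take expectations using independence, and bound each Euclidean norm by the $\ell_1$ norm. ∎

## Appendix E. Proof of Theorem 3

For each choice of $J$ below, Lemma 3 supplies a distribution on which the output is spread. Let $\alpha=o(1)$ bound its expected error. We first show that for every integer $r\ge1$,
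$$\Delta\ge\frac{1-4\alpha-2(r+1)\zeta-J(2J/K)^r}{2r}. \tag{10}$$

Take independent runs $m_1,\dots,m_{r+1}$ and put $f_i=(2m_i-1)_+$. Each $f_i$ is a network with the same first layer as $m_i$, norm at most $2B$, and expected error at most $2\alpha$. Define
$$S_0=[K],\qquad S_i=S_{i-1}\cap T(m_i),\qquad a_i=\mathbb Ef_{i+1}(X^{S_i}),\qquad c_i=\mathbb Ef_i(X^{S_i}).$$

Theorem 1, applied conditionally on the runs, gives $a_{i-1}-c_i\le2\zeta$ for $1\le i\le r+1$.

Next, we have the pointwise bound
$$f_i-f_{i+1}\le2\cdot\mathbf 1\{m_i\ge1/2\}\,(m_i-m_{i+1})_+.$$
Since $m_{i+1}$ is independent of $(m_i,X^{S_i})$, it follows that $c_i-a_i\le2\Delta$ for $1\le i\le r$. Summing both sets of inequalities,
$$a_0-c_{r+1}\le2(r+1)\zeta+2r\Delta.$$

The set $S_{r+1}$ contains a live view with probability at most $J(2J/K)^r$. Otherwise $X^{S_{r+1}}=X^-$. Thus
$$a_0-c_{r+1}\ge\mathbb Ef_1(X^+)-\mathbb Ef_1(X^-)-J(2J/K)^r\ge1-4\alpha-J(2J/K)^r.$$
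This proves (10). Recall that $\zeta\le8B\sqrt{p/J}+21/K$ and $K=\Theta(d/\log d)$.

**First row.** Take $J=\lceil d^{\gamma'}\rceil$ with $2\gamma<\gamma'<1/2$. Theorem 2 gives $\mathbb Em(X')\to1$ and $\mathbb EM(X')\to0$. Hence $\Delta\to1$.

**Second row.** Let $r=\lfloor1/(1-2\gamma)\rfloor$, so that $2\gamma<r/(r+1)$. Take $J=\lceil d^{\gamma'}\rceil$ with $\gamma'$ strictly between these two numbers. Both $\zeta$ and $J(2J/K)^r$ tend to zero. By (10), $\Delta\ge1/(2r)-o(1)\ge1/2-\gamma-o(1)$.

**Third row.** Take $J=\lfloor K/4\rfloor$ and $r=\lceil\log_2K\rceil$. Then $J(2J/K)^r\le1/4$ and $(r+1)\zeta=O(B\log^2d/\sqrt d)+o(1)$. For small enough $c$, the numerator in (10) is eventually at least $1/2$.

**Converse.** Draw $d$ examples and choose a single-view network from Lemma 2(b) that classifies all of them correctly. One exists because some $t_b=0$. By a union bound, the chosen network has error above $z$ with probability at most $Ke^{-zd}$. Its expected error is therefore $O(\log d/d)$.

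Apply Theorem 4(a) with $\eta=\delta=1/\log^2d$. Then $q=O(d\log^5d)$, the norm is at most $p^2\sqrt q=O(\sqrt d\log^5d)$, and $\Delta\le\eta+\delta$. Clipping is inactive on the cube, so the average can be taken in the linear output layer. The result has two hidden layers. ∎

## Appendix F. Proof of Corollary 1

**The training set.** We use the following bound of Neyshabur et al. (2015). Consider bias-free ReLU networks of any widths with three weight matrices, each of Frobenius norm at most $F$. On $n$ inputs of norm at most $R$, their Rademacher complexity is $O(F^3R/\sqrt n)$.

Biases can be absorbed by carrying a constant coordinate through the layers. Our class then has $F\le\sqrt{1+d^{1/10}}$ and $R\le\sqrt{d+1}$. Draw $n=d^2$ examples from $P_0$. By symmetrization and contraction, the expected supremum of test error minus training error is $O(d^{-7/20})$.

Now include all $K$ cyclic shifts of the sample. Each shifted sample is itself i.i.d. from $P_0$, and the supremum of an average is at most the average of the suprema. The same bound therefore holds for the enlarged sample. Fix a realization that meets it. Every successful network then has test error $o(1)$.

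**The counterfactual.** Success is preserved by shifts, so conditioning on it preserves shift invariance. Successful networks have norm at most $B=d^{3/20}$. Take $J=\lceil d^{0.31}\rceil$. Then $\zeta=o(1)$, and $pJ\le d^{1/3}$ for large $d$.

For $v\sim\mathcal N(0,\sigma^2I_d)$ we have $\mathbb E\|Wv\|\le\sigma\|W\|_F$, and hence $\mathbb E|m(x+v)-m(x)|\le\sigma B=o(1)$. Thus $\mathbb E\hat R_{k,\sigma^2}(X^+,m)\to1$. By (2) and $\hat R\le1$, the point $X'$ passes the threshold $\tau$ with probability $1-o(1)$.

Given the offsets $v_i$, the passing set is closed. With probability $1-o(1)$, a closest passing point therefore exists and has cost at most $d^{1/3}$. Let $X''$ be that point on this event, and $X^-$ otherwise. By (4),
$$\mathbb EM(X'')\le o(1)+d^{3/20+1/3}/\sqrt K=o(1).$$
Markov's inequality proves the corollary.

**Global minimizers are successful.** Put $\lambda=d^{-1/10}$, and take $f$ from Appendix B. The logit $(2f-1)\log d$ has cross-entropy at most $1/d$ and squared parameter norm $O(\log^3d)$. The minimum objective is therefore $O(\lambda\log^3d)$. Since $|m-y|$ is at most the cross-entropy, both success conditions follow.

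**Gradient flow meets the norm condition.** We use Euler's identity for homogeneous networks, as in Lyu and Li (2020). Assign degree 1 to all weights and first-layer biases, degree 2 to second-layer biases, and degree 3 to the output bias. Let $\Lambda$ be the diagonal matrix of these degrees. Multiplying each parameter by $c^{\text{degree}}$ multiplies the logit by $c^3$.

Let $z_i$ be the signed training margins. Wherever the empirical cross-entropy is differentiable, its gradient $g$ satisfies
$$-\langle\Lambda\theta,g\rangle=3\operatorname{mean}_i\frac{z_i}{1+e^{z_i}}\le1.$$
Taking limits and convex hulls extends this to every Clarke subgradient. Along the flow $\dot\theta=-g-2\lambda\theta$, the quantity $Q=\langle\theta,\Lambda\theta\rangle\ge\|\theta\|^2$ therefore satisfies $\dot Q\le2-4\lambda Q$ almost everywhere. Hence $\limsup\|\theta\|^2\le1/(2\lambda)<d^{1/10}$. ∎
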